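# When Is the Gradient of Differentiable Annealed Importance Sampling Consistent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable annealed importance sampling (DAIS) is designed so that its estimate of the log marginal likelihood can be differentiated by backpropagation. Its convergence theory, however, concerns only the estimate. We ask whether the backpropagated gradient converges too. For smooth models with a Gaussian prior, we show that the answer is governed by a tail index $\alpha\in[0,\infty]$ of the annealing path. With $K$ steps of size $\eta$ and $T=K\eta^2/2$, the estimate always has error $O(T^{-1/2})$. For nondegenerate models with $\alpha\le2$, the error of its gradient is $T^{1/\alpha-1+o(1)}$. The gradient is therefore consistent when $\alpha>1$ and diverges when $\alpha<1$, even with full batches and vanishing step sizes. In one dimension we always have $\alpha>1$, although bimodality makes the convergence exponent exponentially small. In every higher dimension, the gradient diverges for some likelihoods that are uniformly as close to constant as we wish. From dimension five on, it can diverge faster than any polynomial.

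## 1 Introduction

Annealed importance sampling (AIS) (Neal, 2001) estimates a marginal likelihood by moving a sample gradually from the prior to the posterior. Zhang et al. (2021) and Geffner and Domke (2021) made it differentiable by using leapfrog transitions with no accept-reject step. The resulting algorithm, DAIS, lets one fit a model by backpropagating through the whole chain. For Bayesian linear regression, Zhang et al. (2021) proved that the DAIS bound is consistent with full batches and inconsistent with mini-batches.

An optimizer sees the derivative of the estimate, and convergence of functions does not imply convergence of their derivatives. This raises a question: *when DAIS is consistent, is its gradient consistent as well?* Linear regression says little about this, because there the Jacobian of the chain is deterministic and contracting. In a non-convex model the Jacobian is a product of random matrices, some of which expand.

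We answer the question for the discrete algorithm, with the schedules analyzed by Zhang et al. (2021). We define a tail index $\alpha$ from the moments of the Jacobian and prove upper and lower bounds on the gradient error with matching exponents. The threshold for consistency is $\alpha=1$. Below it, a typical gradient grows without bound as the chain gets longer, while the bound being differentiated becomes tight.

We then show that both cases occur. The gradient is consistent for log-concave likelihoods and for all one-dimensional models in our class. It can diverge in two dimensions, including for a Bernoulli decoder with tanh units. For a family of nearly constant likelihoods we compute the limiting index in closed form.

## 2 Background

### 2.1 Marginal Likelihood Estimation

We take the prior $\mathcal N(0,I_d)$ and a negative log-likelihood $\ell(\theta,\lambda)$. The model parameter $\lambda$ ranges over a compact interval; a vector of parameters can be treated one coordinate at a time. Write
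$$
Z(\lambda)=\mathbb E_{\theta\sim\mathcal N(0,I)}\,e^{-\ell(\theta,\lambda)},\qquad U_\beta=\tfrac12|\theta|^2+\beta\ell,\qquad \pi_\beta\propto e^{-U_\beta}.
$$
The symbols $\nabla$ and $\Delta$ refer to $\theta$. Our target is $G_\star=\frac{d}{d\lambda}\log Z$.

**Assumption 1.** The function $\ell$ is smooth, and each of its partial derivatives that includes a $\theta$-derivative is bounded.

This assumption is in force throughout. It requires no convexity, and it covers logistic regression, Student-$t$ regression and Bernoulli decoders with tanh units.

### 2.2 Differentiable Annealed Importance Sampling

Following the analysis of Zhang et al. (2021), we use full momentum refreshment and
$$
\beta_k=k/K,\qquad \eta=\eta_0K^{-c},\qquad \tfrac14\le c<\tfrac12 .
$$
A subscript $k$ on a function means $\beta=\beta_k$. Given independent standard Gaussian vectors $\theta_0,v_0,\dots,v_{K-1}$, DAIS computes
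$$
m_k=\theta_{k-1}+\tfrac\eta2v_{k-1},\qquad \hat v_k=v_{k-1}-\eta\nabla U_k(m_k),\qquad \theta_k=m_k+\tfrac\eta2\hat v_k,
$$
and returns
$$
\log\hat Z=U_0(\theta_0)-U_K(\theta_K)-\tfrac12\sum_{k=1}^K\big(|\hat v_k|^2-|v_{k-1}|^2\big).
$$
Put $h=\eta^2/2$ and $T=Kh\propto K^{1-2c}$. The rate that Zhang et al. obtain for linear regression also holds in our class.

**Proposition 1.** Uniformly in $\lambda$, we have $0\le\log Z-\mathbb E\log\hat Z=O(1/T)$ and $\mathbb E(\log\hat Z-\log Z)^2=O(1/T)$.

## 3 The Tail Index of the DAIS Gradient

Backpropagation returns $G_K=\frac{d}{d\lambda}\log\hat Z$, with $\theta_0$ and the $v_k$ held fixed. This depends on the sensitivities $Y_k=d\theta_k/d\lambda$, which satisfy
$$
Y_k=\big(I-h\nabla^2U_k(m_k)\big)Y_{k-1}-h\beta_k\nabla\partial_\lambda\ell(m_k),\qquad Y_0=0. \tag{1}
$$
Over $t/h$ steps, with $t$ fixed, $\beta$ hardly changes. The chain and its Jacobian then approach the solution of
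$$
dX_t=-\nabla U_\beta(X_t)\,dt+\sqrt2\,dW_t,\qquad \dot J_t=-\nabla^2U_\beta(X_t)J_t,\qquad J_0=I. \tag{2}
$$
Define the moment Lyapunov exponents and the **tail index** by
$$
\Lambda_\beta(p)=\limsup_{t\to\infty}\frac1t\log\mathbb E_{X_0\sim\pi_\beta}\|J_t\|^p,
$$
$$
\alpha=\sup\{p>0:\Lambda_\beta(p)<0\text{ for all }\beta\in[0,1]\},
$$
where $\sup\emptyset=0$. Each $\Lambda_\beta$ is convex and vanishes at $0$. Hence $\Lambda_\beta(p)<0$ whenever $0<p<\alpha$.

The following heuristic suggests what to expect. The gradient is roughly an average of a linear function of $Y$ over $T$ units of time. In each unit, $|Y|$ exceeds a large level $R$ with probability about $R^{-\alpha}$. The largest excursion thus has size $T^{1/\alpha}$, and it enters the average with weight $1/T$.

## 4 Convergence Analysis

### 4.1 Consistency Above the Threshold

**Theorem 1.** If $0<p<\alpha$ and $p\le2$, then $\mathbb E|G_K-G_\star|^p=O(T^{1-p})$.

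In particular, the gradient is consistent when $\alpha>1$. If $\ell$ is convex in $\theta$, then $\|J_t\|\le e^{-t}$ and $\alpha=\infty$. In that case the gradient has the same $O(T^{-1/2})$ accuracy as the estimate.

### 4.2 Inconsistency Below the Threshold

A lower bound must exclude models in which the unstable directions never interact with $\lambda$. The following condition suffices.

**Assumption 2.** At the given $\lambda$, the function $\ell$ is real analytic in $\theta$, and $\nabla\partial_\lambda\ell\not\equiv0$. Moreover, $u^\top\nabla^2\ell\,e\not\equiv0$ for all nonzero $u,e\in\mathbb R^d$.

**Theorem 2.** Under Assumption 2, let $p>\alpha$. Then
$$
\sup_{b\in\mathbb R}\ \mathbb P\big(|G_K-b|\le T^{1/p-1}\big)\longrightarrow0 .
$$
In addition, $\inf_b\mathbb E|G_K-b|^p\ge e^{c_0T}$ for some $c_0>0$ and all large $K$.

The main difficulty is that a large excursion of $Y$ could be cancelled by the rest of the trajectory. To rule this out, we condition on everything except one short stretch after the excursion. The gradient is then an affine function of the variables in that stretch, and we show that their limiting law gives no mass to any hyperplane.

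The two theorems together determine the exponent.

**Corollary 1.** Under Assumption 2, if $\alpha\le2$, then
$$
\frac{\log|G_K-G_\star|}{\log K}\longrightarrow(1-2c)\Big(\frac1\alpha-1\Big)
$$
in probability, with $1/0=\infty$.

| Tail index | Gradient error | Gradient variance |
|---|---|---|
| $\alpha>2$ | $O(T^{-1/2})$ | $O(1/T)$ |
| $1<\alpha<2$ | vanishes as $T^{1/\alpha-1+o(1)}$ | at least $e^{c_0T}$ |
| $0<\alpha<1$ | diverges as $T^{1/\alpha-1+o(1)}$ | at least $e^{c_0T}$ |
| $\alpha=0$ | exceeds every power of $T$ | at least $e^{c_0T}$ |

The threshold does not depend on $\eta_0$ or $c$, so no step size in this family repairs a divergent gradient. Since Theorem 2 is uniform in $b$, averaging a fixed number of independent runs does not repair it either.

### 4.3 The Role of Dimension

In one dimension the Jacobian is positive, so mixing forces its first moment to decay. This gives consistency, possibly at a very poor rate.

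**Theorem 3.** If $d=1$, then $\alpha>1$. For $\ell=-\log\cosh(\lambda\theta)$ with $\lambda\ge3$, whose posterior is $\frac12\mathcal N(-\lambda,1)+\frac12\mathcal N(\lambda,1)$, we have
$$
0<1-1/\alpha\le4e^{-\lambda^2/2}.
$$

This model satisfies Assumption 2. With $\lambda=4$ and $c=1/4$, the gap in the DAIS bound is $O(K^{-1/2})$, while the gradient error exceeds $K^{-0.001}$ with probability tending to one.

In higher dimensions the Jacobian can also rotate vectors, so its mean can decay while its mean norm grows. Choose finitely many pairwise non-parallel unit vectors $\omega_i$ and weights $a_i>0$ such that $\sum_ia_i^2\omega_i^{\otimes4}$ equals the average of $\omega^{\otimes4}$ over the unit sphere. Carathéodory's theorem provides such a choice. For $d=2$, three directions $60^\circ$ apart with $a_i^2=1/3$ will do. Let
$$
\ell_\nu(\theta,\lambda)=\frac\lambda\nu\sum_ia_i\cos(\nu\,\omega_i\cdot\theta). \tag{3}
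$$

**Theorem 4.** Fix $\lambda>0$ and set
$$
\alpha_\infty=\frac{4-d}3+\frac{2d(d+2)}{3\lambda^2}.
$$
The model (3) satisfies Assumptions 1 and 2, and its tail index tends to $\max\{\alpha_\infty,0\}$ as $\nu\to\infty$. If $\alpha_\infty<0$, its tail index is exactly $0$ for all large $\nu$.

For $d\ge2$ and large $\nu$, the gradient therefore diverges whenever $\lambda^2>2d(d+2)/(d-1)$. For $d\ge5$ and $\lambda^2>2d(d+2)/(d-4)$, it diverges faster than any polynomial. Yet these inference problems are easy. Both $\ell_\nu$ and $\partial_\lambda\ell_\nu$ are uniformly $O(1/\nu)$, so a single draw from the prior estimates $\log Z$ and $G_\star$ to within $O(1/\nu)$.

The failure is stable under perturbation, so it also occurs for neural decoders.

**Corollary 2.** For every $d\ge2$ there is a network $f$ with one hidden tanh layer such that, for the likelihood $\operatorname{sigmoid}(f(\theta)+\lambda)$ at $\lambda=0$, we have $|G_K|\to\infty$ in probability.

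## 5 Related Works

Existing analyses of DAIS study its bound and the approximations it induces (Zhang et al., 2021; Jankowiak and Phan, 2022; Zenn and Bamler, 2024). Guo et al. (2025) give guarantees for AIS estimates without log-concavity. Geffner and Domke (2021) report unstable training at large step sizes, and Doucet et al. (2022) also note instability when optimizing unadjusted samplers. The divergence proved here persists as the step size vanishes. Exploding gradients in differentiable simulation are well documented (Parmas et al., 2018; Metz et al., 2021).

The closest mathematical work is by Assaraf et al. (2018). They study the sensitivity process of a Langevin diffusion with a fixed target and give sufficient conditions for its moments to stay bounded. The link in one dimension between the first moment and the mixing rate, which we use in Theorem 3, is also known in that setting. To our knowledge, the matching exponents for a discrete annealed chain, and the resulting inconsistency, are new.

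Several ideas come from random dynamical systems. Kesten (1973) showed that random affine recursions have power-law tails, and Guivarc'h and Le Page (2008) proved stable limits for their sums when the coefficients are i.i.d. Moment Lyapunov exponents and their roots are studied by Arnold (1984) and Baxendale and Stroock (1988). The factor $d-4$ in Theorem 4 is familiar from isotropic Brownian flows of gradient type (Le Jan, 1985; Baxendale and Harris, 1986). We obtain it from a fixed potential with additive noise, using perturbed test functions (Papanicolaou et al., 1977). Our use of a Poisson equation to control discretization follows Mattingly et al. (2010).

## 6 Conclusion

Consistency of DAIS does not imply consistency of its gradient. A single tail index decides between convergence and divergence, and it gives the exact exponent of the error when it is at most two. Our results are asymptotic and assume full momentum refreshment. We have not settled consistency at $\alpha=1$, and we have not measured $\alpha$ for trained models.

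## A Proofs

### A.1 Preliminaries

Constants $C$ do not depend on $K$, which is taken large. Let $L$ bound $\|\nabla^2U_\beta\|$, and let $w(x)=e^{|x|}$. Write $\mathcal A_\beta=\Delta-\nabla U_\beta\cdot\nabla$ and $P_t$ for the generator and semigroup of $X$. Let $\mathcal F_j=\sigma(\theta_0,v_0,\dots,v_{j-1})$. Alongside (2), define $\xi$ by
$$
\dot\xi_t=-\nabla^2U_\beta(X_t)\xi_t-\beta\nabla\partial_\lambda\ell(X_t),\qquad\xi_0=0 .
$$
We use four basic facts.

**(F1) Bounded growth.** We have $\|J_t^{\pm1}\|\le e^{Lt}$. By (1), one step changes $1+|Y_k|$ by a factor in $[e^{-Ch},e^{Ch}]$.

**(F2) Confinement.** Since $\nabla\ell$ is bounded, variation of constants gives $|X_t|\le e^{-t}|X_0|+C+|N|$. Here $N$ is a centered Gaussian vector, independent of $X_0$, with covariance at most $I$. The chain satisfies
$$
\theta_k=(1-h)\theta_{k-1}+\eta(1-h/2)v_{k-1}-h\beta_k\nabla\ell(m_k),
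$$
so the same bound holds from step $j$ to step $k$ with $t=h(k-j)$.

**(F3) Bridges.** By Girsanov's theorem and Itô's formula, the law of $X$ on $[0,t]$ has density
$$
\exp\Big(\tfrac12U_\beta(X_0)-\tfrac12U_\beta(X_t)+\int_0^t\big(\tfrac12\Delta U_\beta-\tfrac14|\nabla U_\beta|^2\big)(X_s)\,ds\Big)
$$
with respect to that of $X_0+\sqrt2W$. The integrand is continuous and bounded above. Hence the transition density is positive and jointly continuous. The bridges of $X$ are equivalent to Brownian bridges and are weakly continuous in their endpoints. The formula also gives $P_{1/2}(x,\cdot)\le C\pi_\beta$ for $x$ in a fixed ball, and invariance of $\pi_\beta$ extends this bound to $P_1$.

**(F4) Mixing.** Facts (F2) and (F3) supply the drift and minorization conditions of Harris' theorem (Hairer and Mattingly, 2011). So for each $n\ge1$ there are $C,\rho>0$, uniform in $(\beta,\lambda)$, such that
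$$
|f|\le(1+|x|)^n\quad\Longrightarrow\quad|P_tf-\pi_\beta f|\le Ce^{-\rho t}(1+|x|)^n .
$$

In Lemma 1 and in Sections A.2 and B.1, $O(\epsilon)$ denotes a function of $(\theta,v,\lambda)$ that is bounded by $C\epsilon(1+|\theta|+|v|)^C$, together with its first derivatives in $(\theta,\lambda)$. Set
$$
\kappa=T\eta^2,\qquad\psi_\beta=\Delta U_\beta-|\nabla U_\beta|^2,\qquad\Gamma_\beta(\theta,v)=\nabla^3U_\beta[v,v,v]-3v\cdot\nabla\Delta U_\beta .
$$
Since $c\ge1/4$, the number $\kappa$ has a finite limit and $\eta^4\le C/K$. The function $\Gamma_\beta$ is a combination of Hermite polynomials of degree three in $v$.

The next three lemmas are proved in Appendix B.

**Lemma 1.** We have
$$
T\log\hat Z=\sum_{k=1}^Ks_k(\theta_{k-1},v_{k-1})-\frac\kappa8\big(\psi_K(\theta_K)-\psi_0(\theta_0)\big),
$$
where $s_k=-h\ell-\frac{\kappa\eta}{24}\Gamma_k+r_k$, with $r_k=O(\eta^2)$ and $\mathbb E_vr_k=O(1/K)$.

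**Lemma 2.** The equation $\mathcal A_\beta\phi_\beta=\ell-\pi_\beta\ell$ has a solution that is smooth in $(\theta,\beta,\lambda)$. All its derivatives grow polynomially in $\theta$, uniformly in $(\beta,\lambda)$.

A *block* of duration $t$ starting at $j$ consists of steps $j+1,\dots,j'$, where $j'=j+\lceil t/h\rceil$. By (1),
$$
Y_{j'}=J^KY_j+\xi^K,\qquad\sum_{k=j+1}^{j'}\frac{ds_k}{d\lambda}=\zeta^K\cdot Y_j+g^K, \tag{4}
$$
where $J^K,\xi^K,\zeta^K,g^K$ depend only on $\theta_j$ and the momenta used in the block.

**Lemma 3.** Fix $t$. Let $K\to\infty$ with $\beta_j\to\beta$ and with deterministic starting points $\theta_j\to x$. Start (2) at $x$.

(a) The variables $J^K,\xi^K$ are uniformly bounded, and $g^K$ is bounded in $L^2$. Moreover, $(\theta_{j'},J^K,\xi^K,\zeta^K)$ converges in law to $(X_t,J_t,\xi_t,\zeta_t)$, where
$$
\zeta_t=-\int_0^tJ_s^\top\nabla\ell(X_s)\,ds+N_t
$$
and $N_t$ is centered Gaussian, possibly degenerate, given the path $X$.

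(b) For bounded Lipschitz $f$, the measure $\mathbb E[f(J^K,\zeta^K);\theta_{j'}\in\cdot\,]$ converges in total variation to $\mathbb E[f(J_t,\zeta_t);X_t\in\cdot\,]$.

### A.2 Proof of Proposition 1

By Taylor's theorem, $\phi_k(\theta_k)-\phi_{k-1}(\theta_{k-1})=O(\eta)$, and its mean over $v_{k-1}$ is $h(\ell-\pi_k\ell)+O(1/K)$. Lemma 1 then gives
$$
s_k+\phi_k(\theta_k)-\phi_{k-1}(\theta_{k-1})+h\,\pi_k\ell=\mu_k(\theta_{k-1},v_{k-1})+\rho_k(\theta_{k-1}),
$$
with $\mu_k=O(\eta)$, $\mathbb E_v\mu_k=0$ and $\rho_k=O(1/K)$.

Since $\log Z=-\int_0^1\pi_\beta\ell\,d\beta$, we have $h\sum_k\pi_k\ell=-T\log Z+O(h)$. Writing $\chi=\phi+\kappa\psi/8$ and summing, we obtain
$$
T(\log\hat Z-\log Z)=\sum_k\mu_k+\sum_k\rho_k+\chi_0(\theta_0)-\chi_K(\theta_K)+O(h). \tag{5}
$$
By (F2), all moments of $\theta_k$ are bounded uniformly in $k$. The first sum is a martingale with variance at most $CK\eta^2=2CT$. The other terms are bounded in $L^2$. This proves both rates.

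Finally, each leapfrog step preserves volume and $\hat Z$ is the resulting importance weight, so $\mathbb E\hat Z=Z$ (Zhang et al., 2021). Jensen's inequality gives the sign of the gap. ∎

### A.3 Moments of the Jacobian

Fix $p>0$ and $\beta$. By (F2), every sufficiently large closed ball $B$ about the origin satisfies
$$
\mathbb E_xw(X_1)\le e^{-pL-1}w(x)\qquad\text{for }x\notin B. \tag{6}
$$
For integers $n\ge0$, define
$$
\begin{aligned}
M_n&=\mathbb E_{\pi_\beta}\|J_n\|^p,&
\overline M_n&=\sup_x\frac{\mathbb E_x[\|J_n\|^pw(X_n)]}{w(x)},\\
M_n^B&=\mathbb E_{\pi_\beta}[\|J_n\|^p;\,X_0,X_n\in B],&
\underline M_n&=\inf_{x\in B,\,|e|=1}\mathbb E_x[|J_ne|^p;\,X_n\in B].
\end{aligned}
$$
By the Markov property, $\overline M_n$ is submultiplicative and $\underline M_n$ is supermultiplicative. Also $\underline M_n/C\le M_n\le C\overline M_n$. So for any $n\ge1$,
$$
\overline M_n<1\ \Longrightarrow\ \Lambda_\beta(p)<0,\qquad\underline M_n>1\ \Longrightarrow\ \Lambda_\beta(p)>0. \tag{7}
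$$

**Lemma 4.** With sums over nonnegative integers satisfying $i+j+k=n$,
$$
\overline M_n\le e^{-n}+C\sum e^{-i-k}M_j,\qquad M_n\le Ce^{-n}+C\sum e^{-i-k}M_j^B .
$$

*Proof.* Iterating (6) gives
$$
\begin{aligned}
\mathbb E_x[w(X_i);X_0,\dots,X_{i-1}\notin B]&\le e^{-(pL+1)i}w(x)&&\text{for all }x,\\
\mathbb E_x[w(X_k);X_1,\dots,X_k\notin B]&\le Ce^{-(pL+1)k}&&\text{for }x\in B.
\end{aligned}
$$
Paths that miss $B$ at all integer times account for the terms $e^{-n}$. Split any other path at its first visit $i$ and its last visit $i+j$. By (F1), the two outer pieces contribute a factor of at most $e^{pL(i+k)}$ to $\|J_n\|^p$.

For the first inequality, (F1) and (F3) bound the middle piece by $\sup_{x\in B}\mathbb E_x\|J_j\|^p\le CM_j$. For the second, use reversibility of the stationary diffusion. Given $X_i\in B$, the preceding $i$ positions all avoid $B$ with probability at most $Ce^{-(pL+1)i}$. ∎

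### A.4 Proof of Theorem 1

For each $\beta$ we have $M_n\to0$, so $\overline M_n\to0$ by Lemma 4. For fixed $n\ge1$, (F1) and (F2) show that the ratio defining $\overline M_n$ vanishes as $|x|\to\infty$, uniformly in $\beta$. Hence $\overline M_n$ is continuous in $\beta$. Cover $[0,1]$ by finitely many intervals on each of which some $\overline M_n\le1/4$. A common multiple $t_0$ of these values of $n$ satisfies $\overline M_{t_0}\le1/4$ for all $\beta$.

Divide the chain into $O(T)$ blocks of duration $t_0$, the last possibly shorter. For large $K$, every full block satisfies
$$
\mathbb E[\|J^K\|^pw(\theta_{j'})\mid\theta_j]\le\tfrac12w(\theta_j).
$$
This follows from (F1) and (F2) for large $|\theta_j|$, and from Lemma 3(a) and compactness otherwise. Since $|J^Ky+\xi^K|^p\le\frac32\|J^K\|^p|y|^p+C$, we get
$$
\mathbb E[|Y_{j'}|^pw(\theta_{j'})]\le\tfrac34\mathbb E[|Y_j|^pw(\theta_j)]+C .
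$$
Using (F1) and (F2) within blocks, we conclude that
$$
\sup_{k\le K}\mathbb E[(1+|Y_k|)^pw(\theta_k)]\le C. \tag{8}
$$

Now differentiate (5) in $\lambda$. The terms $d\mu_k/d\lambda=\partial_\lambda\mu_k+\nabla\mu_k\cdot Y_{k-1}$ are martingale differences. Their sum $D$ over a block starting at $j$ satisfies
$$
\mathbb E[D^2\mid\mathcal F_j]\le C(1+|Y_j|)^2(1+|\theta_j|)^C .
$$
Hence $\mathbb E|D|^p\le C$, by Jensen's inequality and (8). Martingale differences satisfy $\mathbb E|\sum D_i|^p\le2\sum\mathbb E|D_i|^p$ for $0<p\le2$. This is subadditivity for $p\le1$ and the inequality of von Bahr and Esseen (1965) for $p\ge1$. The derivative of $\sum\mu_k$ therefore has $p$th moment $O(T)$.

The sum of $d\rho_k/d\lambda$ over a block has $p$th moment $O(T^{-p})$, so the full sum has $p$th moment $O(1+T^{1-p})$. The boundary terms are controlled by (8). Thus $\mathbb E|T(G_K-G_\star)|^p=O(T)$. ∎

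### A.5 Nondegeneracy

Assumption 2 is in force in this section and the next. We will use the implication
$$
\nabla^2\ell(z)\,y\text{ is independent of }z\quad\Longrightarrow\quad y=0. \tag{9}
$$
Indeed, $\nabla\ell$ is bounded along lines in direction $y$, so the constant is zero, and Assumption 2 applies.

**Lemma 5.** Let $\beta>0$, and consider any bridge of $X$ on $[0,1]$.

(a) For $e\ne0$, the law of $\big(\int_0^1\nabla\ell(X_s)\cdot J_se\,ds,\ J_1e\big)$ gives no mass to any affine hyperplane of $\mathbb R^{d+1}$. The same holds for $(\zeta_1\cdot e,J_1e)$.

(b) Apart from at most one value of $\beta$, the vector $J_1y+y_0\xi_1$ is not almost surely constant for any $(y_0,y)\ne0$.

*Proof.* The integral, $J_1$ and $\xi_1$ are continuous functionals of the path. Suppose a linear combination of their entries is almost surely constant. By (F3), it is constant on all continuous paths with the given endpoints. By dominated convergence, it is then constant on all piecewise constant paths, whatever their endpoints.

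(a) For $(u_0,u)\ne0$, let
$$
F(X)=u_0\int_0^1\nabla\ell(X_s)\cdot J_se\,ds+u\cdot J_1e .
$$
Expand the Brownian bridge in the Schauder basis, whose coefficients are independent Gaussians. The functional $F$ is real analytic in each coefficient. When the other coefficients are fixed, the event $\{F=b\}$ is therefore either null or the whole line. Its indicator thus depends on no single coefficient, almost surely, and Kolmogorov's zero-one law applies. So if $F$ has an atom, it is constant.

Suppose $F$ is constant. Evaluate it on the path that stays at $z$ for time $\epsilon$ and at $0$ afterwards, and differentiate at $\epsilon=0$. With $f=\partial_e\ell$, we find that $u_0f(z)-\beta\,\partial_{\tilde u}f(z)$ is independent of $z$, where
$$
\tilde u=u_0\int_0^1e^{-s\nabla^2U_\beta(0)}\nabla\ell(0)\,ds+e^{-\nabla^2U_\beta(0)}u .
$$
If $u_0\ne0$, solving this equation along lines in direction $\tilde u$ shows that its only bounded solution $f$ is constant. If $u_0=0$, then $\tilde u\neq0$, and boundedness gives $\partial_{\tilde u}f\equiv0$. Both cases contradict Assumption 2. Hence $F$ has no atoms. Adding a conditionally centered Gaussian term cannot create one, which proves the claim for $\zeta_1$.

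(b) Suppose that $y(t)=J_ty+y_0\xi_t$ is independent of the path at $t=1$. The affine flow from time $t$ to time $1$ is invertible, so $y(t)$ is independent of the path for every $t$. Taking constant paths gives
$$
-\dot y(t)=y(t)+\beta\nabla^2\ell(z)y(t)+y_0\beta\nabla\partial_\lambda\ell(z)\qquad\text{for all }z .
$$
Subtracting the equation at $t=0$ and using (9), we get $y(t)=y$. Therefore
$$
y/\beta+\nabla^2\ell\,y+y_0\nabla\partial_\lambda\ell\equiv0 .
$$
By (9), $y_0\ne0$, and we normalize $y_0=1$. Assumption 2 then gives $y\ne0$. If this identity holds for both $(\beta,y)$ and $(\beta',y')$, subtraction and (9) give $y=y'$, and hence $\beta=\beta'$. ∎

For $\beta>0$, Lemma 5(a), (F3) and compactness give
$$
\mathbb E[|AJ_1e|^p\mid X_0=x,X_1=x']\ge\|A\|^p/C
$$
for all matrices $A$, unit vectors $e$ and points $x,x'\in B$. Taking $A$ to be the Jacobian from time $1$ to time $n+1$ yields
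$$
M_n^B\le C\,\underline M_{n+1}. \tag{10}
$$
Together with Lemma 4, this shows that **$\underline M_n$ is unbounded whenever $\Lambda_\beta(p)>0$**, for every ball satisfying (6).

**Lemma 6.** If $p>\alpha$, then $\Lambda_\beta(p)>0$ on a nonempty open set of $\beta\in(0,1)$.

*Proof.* We first show that $\Lambda_\beta(p)\le0$ implies $\Lambda_\beta(p/2)<0$. This is clear for $\beta=0$. For $\beta>0$, (7) gives $\underline M_n\le1$, so $\overline M_n$ is bounded by (10) and Lemma 4. It follows that
$$
f(x,y):=\limsup_n\mathbb E_x|J_ny|^{p/2}\le C\big(|y|^pw(x)\big)^{1/2}.
$$
By the reverse Fatou lemma, $f(X_n,J_ny)$ is a submartingale. It is bounded in $L^2$, so it converges almost surely and in $L^1$.

We claim that its limit is zero. By Fatou's lemma, $\liminf_n|J_ny|^pw(X_n)<\infty$. Thus $(X_n,J_ny)$ almost surely visits some compact set infinitely often. Let $z$ minimize $|\theta|^2/4+\beta\ell$, so that $\nabla^2U_\beta(z)\succeq I/2$. At each visit, (F3) gives a probability bounded below of moving near $z$ and staying there for any prescribed time. Doing so makes $f$ as small as we wish. The conditional Borel–Cantelli lemma proves the claim.

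Hence $f\equiv0$. For the exponent $p/2$, dominated convergence now gives $M_n\to0$. Lemma 4 and (7) give $\Lambda_\beta(p/2)<0$.

If $\Lambda_\beta(p)\le0$ held for all $\beta$, convexity would now imply $\alpha\ge p$. So $\Lambda_\beta(p)>0$ for some $\beta$, and there $\underline M_n>1$ for some $n$. Since $\underline M_n$ is continuous in $\beta$, (7) completes the proof. ∎

The next lemma rules out cancellation.

**Lemma 7.** Given a ball $B'$, a compact interval $I\subset(0,1)$ and $\epsilon>0$, there is $\delta>0$ with the following property. If $K\ge1/\delta$, $\beta_j\in I$, $\theta_j\in B'$ and $|Y_j|\ge1/\delta$, then
$$
\sup_b\ \mathbb P\big(T|G_K-b|\le\delta|Y_j|\ \big|\ \mathcal F_j\big)\le\epsilon .
$$

*Proof.* Otherwise there are counterexamples with $\delta\to0$. Pass to a subsequence along which $\beta_j$, $\theta_j$ and $e_K=Y_j/|Y_j|$ converge, and call the last limit $e$. Apply (4) to the block of duration $1$ starting at $j$. Given $\mathcal F_j$,
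$$
TG_K=\text{const}+\zeta^K\cdot Y_j+g^K+A\cdot(J^KY_j+\xi^K)+A_0,
$$
where $(A,A_0)$ depends only on $\theta_{j'}$ and the later momenta.

Divide by $|Y_j|\sqrt{1+|A|^2}$. The event in question places $(\zeta^K\cdot e_K,J^Ke_K)$ within distance
$$
\delta+\frac{|g^K|+|\xi^K|}{|Y_j|}
$$
of a hyperplane determined by $(A,A_0)$. Outside an event of vanishing probability, this distance is at most a deterministic $\delta_K\to0$. Given $\theta_{j'}$, the hyperplane is independent of $(\zeta^K,J^K)$.

Apply Lemma 3(b) to a countable convergence-determining family of functions that includes $f=1$. Along a further subsequence, all the corresponding densities converge almost everywhere. So for almost every $x'$, the law of $(\zeta^K\cdot e_K,J^Ke_K)$ given $\theta_{j'}=x'$ converges weakly to the law of $(\zeta_1\cdot e,J_1e)$ given $X_1=x'$.

By Lemma 5(a), this limit gives no mass to any hyperplane. By tightness and compactness, the largest conditional mass of a $\delta_K$-neighborhood of a hyperplane tends to zero. Integrating over $x'$, whose law converges in total variation, gives a contradiction. ∎

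### A.6 Proof of Theorem 2

Choose $\alpha<q<q'<p$. By Lemma 6, there is $\beta_*\in(0,1)$ with $\Lambda_{\beta_*}(q)>0$ that is not the exceptional value in Lemma 5(b). We use the notation of A.3 with exponent $q$ and any sufficiently large ball $B$.

**Step 1: growth over one block.** Let $x,x'\in B$ and $|y_0|+|y|=1$. Take two independent bridges from $x$ to $x'$. By Lemma 5(b) and compactness, the difference of their values of $J_1y+y_0\xi_1$ has $q$th moment at least $1/C$. Continue both along the same path from $x'$, so that their difference evolves by the Jacobian. This gives
$$
\mathbb E_x\big[|J_{n+1}y+y_0\xi_{n+1}|^q;\,X_{n+1}\in B\big]\ge\underline M_n/C .
$$
Choose $n$ so that the right side exceeds $4$, and put $t_0=n+1$.

Let $V=(1+|Y|)^q\,\mathbf 1_B(\theta)$. By Lemma 3(a) and compactness, there is an interval around $\beta_*$ in which, for large $K$, every block of duration $t_0$ at least doubles $V$ in conditional expectation. We take its closure inside $(0,1)$. It contains $N\ge T/C$ consecutive blocks. Indexing their endpoints by $(0),\dots,(N)$, we have
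$$
\mathbb E[V_{(n+1)}\mid\mathcal F_{(n)}]\ge2V_{(n)}\ge V_{(n)}+\mathbf 1_B(\theta_{(n)}). \tag{11}
$$

**Step 2: a large excursion occurs.** Let $R=T^{1/q'}$, and let $\tau$ be the first $n$ with $|Y_{(n)}|\ge R$. On $\{\tau>0\}$, (F1) gives $V_{(\tau\wedge N)}\le CR^q$. Optional stopping in (11) yields
$$
\mathbb E\sum_{n<\tau\wedge N}\mathbf 1_B(\theta_{(n)})\le CR^q .
$$
If $\tau\ge N$, then either this sum is at least $N/2$, or at least half of the positions lie outside $B$. By Markov's inequality,
$$
\mathbb P(\tau\ge N)\le\frac{2CR^q}N+2\sup_k\mathbb P(\theta_k\notin B).
$$
The first term vanishes as $K\to\infty$. By (F2), the second is as small as we wish if $B$ was chosen large.

**Step 3: the excursion is not cancelled.** By (F2), $\max_k|\theta_k|\le\log K$ with probability tending to one. On $\{\tau<N\}$, wait a further $\lceil h^{-1}\log\log K\rceil$ steps, and call the resulting stopping time $\sigma$. Then $\theta_\sigma$ is tight by (F2), and $1+|Y_\sigma|\ge R/(\log K)^C$ by (F1). This lower bound divided by $T^{1/p}$ tends to infinity. Lemma 7, applied at $\sigma$, proves the first claim.

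**Step 4: moments.** Iterating (11) gives $\mathbb EV_{(N)}\ge2^N/C$. Apply Lemma 7 at endpoint $(N)$ with $\epsilon=1/2$. Uniformly in $b$,
$$
\mathbb E|T(G_K-b)|^q\ge\frac{\delta^q}2\,\mathbb E\big[|Y_{(N)}|^q;\ \theta_{(N)}\in B,\ |Y_{(N)}|\ge1/\delta\big]\ge\frac{2^N}C-C .
$$
The second claim follows because $N\ge T/C$ and $p>q$. ∎

### A.7 Proof of Theorem 3

In one dimension, $J_t=\partial X_t/\partial X_0>0$. Let $\iota(x)=x$. Integration by parts and (F4) give
$$
\mathbb E_{\pi_\beta}J_t=\int(P_t\iota)'\,d\pi_\beta=\int(P_t\iota-\pi_\beta\iota)\,U_\beta'\,d\pi_\beta\le Ce^{-\rho t}.
$$
By (F1), $\Lambda_\beta(p)\le-\rho+L(p-1)$ for $p\ge1$. Hence $\alpha\ge1+\rho/L$.

For the mixture, take $\beta=1$ and $U=\theta^2/2-\log\cosh(\lambda\theta)$. The Feynman–Kac semigroup $f\mapsto\mathbb E_x[J_t^pf(X_t)]$ is self-adjoint on $L^2(e^{-U})$, with quadratic form
$$
\mathcal E_p(f)=\int(f'^2+pU''f^2)e^{-U}=p\,\mathcal E_1(f)-(p-1)\int f'^2e^{-U}.
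$$
By the spectral theorem, a bounded $f$ with $\mathcal E_p(f)<0$ forces $\Lambda_1(p)>0$.

Take $f=e^Ug$, where $g=1$ for $|\theta|\le\lambda-1$, $g=0$ for $|\theta|\ge\lambda$, and $g$ is linear in between. Integrating by parts and using $e^U\le2\exp\big(\frac12(|\theta|-\lambda)^2-\frac12\lambda^2\big)$, we get
$$
\mathcal E_1(f)=\int g'^2e^U\le7e^{-\lambda^2/2}.
$$
For $\lambda\ge3$, the Cauchy–Schwarz inequality gives
$$
\int f'^2e^{-U}\ge8\int_0^1\big((e^{U/2})'\big)^2\ge8\big(1-e^{U(1)/2}\big)^2\ge2 .
$$
Thus $\mathcal E_p(f)<0$ whenever $1-1/p\ge4e^{-\lambda^2/2}$. ∎

### A.8 Proof of Theorem 4

Assumption 1, analyticity and $\nabla\partial_\lambda\ell_\nu\not\equiv0$ are immediate. If $u^\top\nabla^2\ell_\nu\,e\equiv0$, then $(\omega_i\cdot u)(\omega_i\cdot e)=0$ for all $i$. The spherical average of $(\omega\cdot u)^2(\omega\cdot e)^2$ then vanishes, so $u=0$ or $e=0$. This verifies Assumption 2.

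Fix any real $p$. In this proof, constants are independent of $\nu$ and $\beta$.

**Step 1: removing the large oscillation.** Let
$$
D=-\frac\beta{\nu^2}\nabla^2\ell_\nu=\frac{\beta\lambda}\nu\sum_ia_i\cos(\nu\omega_i\cdot\theta)\,\omega_i\omega_i^\top .
$$
Then $\Delta D=-\nu^2D$ and $\nabla^2U_\beta=I-\nu^2D$. For a unit vector $e_0$, put $y_t=(I+D(X_t))J_te_0$. Itô's formula gives $dy=Sy\,dt+\sum_j\sigma_jy\,dW_j$, where
$$
\begin{aligned}
S&=\big(-I-D+\nu^2D^2-\beta\nabla\ell_\nu\cdot\nabla D-\theta\cdot\nabla D\big)(I+D)^{-1},\\
\sigma_j&=\sqrt2\,(\partial_jD)(I+D)^{-1}.
\end{aligned}
$$
Let $\mathcal G$ be the generator of $(X,y)$, and let $e=y/|y|$. Then $\mathcal G|y|^p=Q|y|^p$, with
$$
Q=p\,e\cdot Se+\frac p2\sum_j|\sigma_je|^2+\frac{p(p-2)}2\sum_j(e\cdot\sigma_je)^2 .
$$
Since $D=O(1/\nu)$, we can write
$$
Q=q(\nu\theta,e)+\theta\cdot r(\nu\theta,e)+O\big((1+|\theta|)/\nu\big).
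$$
Here $q$ and $r$ are finite trigonometric sums in their first argument. They do not depend on $\nu$, their coefficients are polynomial in $e$, and $r$ has no constant term.

**Step 2: the constant term.** Both $\nu^2D^2$ and $\beta\nabla\ell_\nu\cdot\nabla D$ have constant term $\frac12\beta^2\lambda^2\sum_ia_i^2\omega_i\omega_i^\top$, so these cancel in $S$. The two sums in $Q$ have constant terms
$$
\beta^2\lambda^2\sum_ia_i^2(\omega_i\cdot e)^2=\frac{\beta^2\lambda^2}d,\qquad
\beta^2\lambda^2\sum_ia_i^2(\omega_i\cdot e)^4=\frac{3\beta^2\lambda^2}{d(d+2)} .
$$
The constant term of $q$ is therefore independent of $e$ and equals
$$
\bar q_\beta(p)=p\Big(-1+\frac{\beta^2\lambda^2(d-4+3p)}{2d(d+2)}\Big).
$$

**Step 3: averaging.** Let $\hat q,\hat r$ be the trigonometric sums without constant terms whose Laplacians in the first argument are $q-\bar q$ and $r$. Set
$$
\chi(\theta,e)=\nu^{-2}\big(\hat q(\nu\theta,e)+\theta\cdot\hat r(\nu\theta,e)\big).
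$$
The process $e$ has bounded diffusion coefficients and drift $O(1+|\theta|)$. Hence
$$
\mathcal G\chi=Q-\bar q+O\big((1+|\theta|^2)/\nu\big),
$$
and the diffusion coefficient of $\chi$ is $O((1+|\theta|)/\nu)$. For $F_\pm=|y|^p\exp(-\chi\pm\delta|\theta|^2)$, it follows that
$$
\frac{\mathcal GF_\pm}{F_\pm}=\bar q\mp2\delta|\theta|^2+O\Big(\frac{1+|\theta|^2}\nu+\delta(1+|\theta|)+\delta^2|\theta|^2\Big).
$$
Take $\delta=C_1/\nu$ with $C_1$ sufficiently large. For large $\nu$,
$$
\mathcal GF_+\le(\bar q+C/\nu)F_+,\qquad\mathcal GF_-\ge(\bar q-C/\nu)F_- .
$$
We also have $F_-/C\le|y|^p\le CF_+$. The initial value of $F_+$ is $\pi_\beta$-integrable, and $F_-$ is bounded on finite time intervals by (F1). Itô's formula therefore gives
$$
C^{-1}e^{(\bar q-C/\nu)t}\le\mathbb E_{\pi_\beta}|J_te_0|^p\le Ce^{(\bar q+C/\nu)t}. \tag{12}
$$

For $p>0$, summing over a basis shows that $\Lambda_\beta(p)\to\bar q_\beta(p)$ uniformly in $\beta$. This limit is negative for all $\beta$ when $p<\alpha_\infty$, and positive at $\beta=1$ when $p>\alpha_\infty$. Hence $\alpha\to\max\{\alpha_\infty,0\}$.

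If $\alpha_\infty<0$, choose $p\in(\alpha_\infty,0)$, so that $\bar q_1(p)<0$. For large $\nu$, (12) shows that this negative moment decays exponentially. By Jensen's inequality every positive moment grows exponentially, so $\alpha=0$. ∎

### A.9 Proof of Corollary 2

By (12), some model $\ell_\nu$ has $\Lambda_1(p)>0$ for some $p<1$. Choose $B$ and $n$ with $\underline M_n\ge4$.

Consider another model satisfying Assumption 1 whose gradient and Hessian are sufficiently close to those of $\ell_\nu$ on a sufficiently large ball. Drive both diffusions by the same Brownian motion. By (F2) and Grönwall's inequality, their values of $(X_n,J_n)$ are close with high probability, uniformly over starting points in $B$. So the new model has $\underline M_n\ge2$, and (7) gives $\alpha\le p$. The Hessian condition in Assumption 2 also persists, by compactness of the set of unit pairs $(u,e)$.

Networks with one hidden tanh layer are dense in $C^2$ on compact sets (Hornik, 1991). Use one to approximate $\operatorname{logit}(e^{-\ell_\nu-C})$, where $C>\sup|\ell_\nu|$. The resulting likelihood is analytic and satisfies Assumption 1. It also has $\nabla\partial_\lambda\ell\not\equiv0$, because the network is not constant. Theorem 2 now applies. ∎

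## B Other Derivations

### B.1 Expansion of the Estimator (Lemma 1)

Let $E_k=U_k(\theta_k)-U_k(\theta_{k-1})+\frac12(|\hat v_k|^2-|v_{k-1}|^2)$ be the energy error of step $k$. Telescoping gives
$$
\log\hat Z=-\sum_k\big(\ell(\theta_{k-1})/K+E_k\big).
$$
Drop the indices and write $g=\nabla U$ and $H=\nabla^2U$. Expand $U(m+\eta\hat v/2)-U(m-\eta v/2)$ about $m$. The linear term cancels the change in kinetic energy, leaving
$$
E=\eta^3\Big(\frac{\nabla^3U[v,v,v]}{24}-\frac{v^\top Hg}4\Big)+\eta^4\Big(\frac{g^\top Hg}8-\frac{\nabla^3U[v,v,g]}{16}\Big)+O(\eta^5),
$$
with all derivatives evaluated at $m$. The first bracket equals $\frac18v\cdot\nabla\psi+\frac1{24}\Gamma$. After substituting $m=\theta+\eta v/2$, the coefficient of $\eta^4$ has Gaussian mean
$$
\tfrac1{16}\Delta\psi+\tfrac18g^\top Hg-\tfrac1{16}g\cdot\nabla\Delta U=\tfrac1{16}\mathcal A\psi .
$$
Also, $\psi_k(\theta_k)-\psi_k(\theta_{k-1})=\eta\,v\cdot\nabla\psi+O(\eta^2)$, with mean $h\mathcal A\psi+O(\eta^4)$. Therefore
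$$
E_k=\frac{\eta^2}8\big(\psi_k(\theta_k)-\psi_k(\theta_{k-1})\big)+\frac{\eta^3}{24}\Gamma_k+R_k,
$$
where $R_k=O(\eta^4)$ and the $\eta^4$ term of $\mathbb E_vR_k$ vanishes. The symmetry $(\eta,v)\mapsto(-\eta,-v)$ makes $\mathbb E_vR_k$ even in $\eta$, so it is $O(\eta^6)$.

Summing over $k$ proves the lemma with $r_k=-TR_k+\frac\kappa8(\psi_k-\psi_{k-1})(\theta_{k-1})$. ∎

### B.2 The Poisson Equation (Lemma 2)

Let $f$ and all its derivatives grow polynomially. By (F4), the function $-\int_0^\infty(P_tf-\pi_\beta f)\,dt$ grows polynomially and solves $\mathcal A_\beta\phi=f-\pi_\beta f$. Such solutions are unique up to constants, again by (F4), and we normalize $\phi(0)=0$.

After rescaling a ball of radius $(1+|x|)^{-1}$ about $x$ to unit size, the coefficients of $\mathcal A_\beta$ are uniformly smooth. Interior elliptic estimates therefore bound every derivative of $\phi$ polynomially. The constants are linear in finitely many polynomially weighted norms of the derivatives of $f$.

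For parameter values $a=(\beta,\lambda)$ and $a'$, with centered right sides $\bar f_a$ and $\bar f_{a'}$,
$$
\mathcal A_a(\phi_{a'}-\phi_a)=\bar f_{a'}-\bar f_a-(\mathcal A_{a'}-\mathcal A_a)\phi_{a'} .
$$
The preceding bounds show first that $\phi_a$ is Lipschitz in $a$ in these norms, and then that its difference quotients converge. The limit solves a Poisson equation of the same type. Induction gives all parameter derivatives. ∎

### B.3 The Diffusion Limit of a Block (Lemma 3)

(a) Realize $\eta v_{k-1}$ as the increment of $\sqrt2W$ over a time step $h$. The coefficients are Lipschitz and $m_k-\theta_{k-1}=\eta v_{k-1}/2$. Grönwall's inequality thus gives uniform convergence in probability of $(\theta,J^K,\xi^K)$ to $(X,J,\xi)$ on $[0,t]$. The bounds on $J^K$ and $\xi^K$ follow from (1), and the bound on $g^K$ follows from Lemma 1.

The vector $\zeta^K$ is the sum of the terms $\nabla s_k$, each multiplied by the transposed Jacobian from the start of the block. By Lemma 1 it has three parts. The part from $-h\ell$ is a Riemann sum for the stated integral. The part from $r_k$ has $L^2$ norm $O(\eta+1/T)$.

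The third part is a stochastic integral against the partial sums of $\eta$ times the degree-three Hermite polynomials in $v_{k-1}$. These polynomials are uncorrelated with $v_{k-1}$. By Donsker's theorem, the partial sums converge jointly with $W$ to a Brownian motion independent of $W$. When adapted integrands and $L^2$-bounded martingale integrators converge jointly in law, so do their integrals (Kurtz and Protter, 1991). The limiting integrand is a functional of $X$, so the limiting integral is centered Gaussian given $X$.

(b) First take $f=1$. One step can be written as
$$
\theta_k=\theta_{k-1}-h\nabla U_\beta(\theta_{k-1})+\eta\big(v+b(v)\big),
$$
with $|b(v)|\le C\eta(\eta|v|+|\beta_k-\beta|)$ and $\|\nabla_vb\|\le C\eta^2$. By a change of variables and Gaussian integration by parts, its KL divergence from the Euler step for (2) is
$$
\mathbb E\big[\tfrac12|b|^2+\operatorname{Tr}\nabla_vb-\log\det(I+\nabla_vb)\big]\le C\big(\eta^4+\eta^2|\beta_k-\beta|^2\big).
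$$
The sum over the block tends to zero. By Girsanov's theorem, the KL divergence of the Euler chain from the diffusion over a fixed time is $O(h)$, as in Dalalyan (2017). Pinsker's inequality and (F3) prove the case $f=1$, uniformly over compact sets of starting points.

For general $f$, evaluate $(J^K,\zeta^K)$ at time $t-\delta$ instead of $t$. This changes the measure by $O(\sqrt\delta)+o(1)$ in total variation, and the same holds for the limit. Next replace the transition over the last $\delta$ units of time by $P_\delta$. By the case $f=1$, this costs $o(1)$. By (F3) and Scheffé's lemma, $x\mapsto P_\delta(x,\cdot)$ is a bounded continuous map into $L^1$. Part (a) therefore gives convergence of the modified measures in $L^1$. Letting $\delta\to0$ completes the proof. ∎
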